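# Breaking the Curse of Multiagency beyond Rectangular Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Gai, Mazumdar, Chi and Wierman showed that a coarse correlated equilibrium (CCE) of a robust Markov game with fictitious uncertainty sets can be learned from $\widetilde O(SH^6D\sum_iA_i/\varepsilon^4)$ samples, where $D=\min\{H,1/\min_i\sigma_i\}$. Their theorem requires a separate total variation (TV) ball for every state and action. We remove this requirement and reduce the sample size.

When an agent's actions share TV budgets, $\widetilde O(SH^3D\max_iA_i/\varepsilon^2)$ samples suffice. This class contains both their model and its $s$-rectangular counterpart. With arbitrary transport costs, $\widetilde O(SH^5\max_iA_i/\varepsilon^2)$ samples suffice. Each bound is minimax optimal over its class. We then allow arbitrary Lipschitz uncertainty sets, coupled across states and time. For a given initial state, the curse of multiagency can still be broken at rate $\varepsilon^{-2}$, and we determine the optimal dependence on $S$, $\max_iA_i$ and $\varepsilon$ up to logarithms.

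## 1 Introduction

Agents trained together in a simulator will be deployed under dynamics that differ from it. Robust Markov games (RMGs) account for this by letting each agent maximize its worst-case return over an uncertainty set of transition kernels. The main statistical obstacle is the curse of multiagency: the number of joint actions is exponential in the number $n$ of agents.

Shi et al. (2024b) introduced *fictitious* uncertainty sets, which are centered at the nominal kernel averaged over the other agents' policies. Consider $S$ states, horizon $H$, action counts $A_i$ and TV radii $\sigma_i$. For $\varepsilon\le\sqrt D$, their Theorem 2 learns an $\varepsilon$-robust CCE from
$$\widetilde O\Big(\frac{SH^6D\sum_iA_i}{\varepsilon^4}\Big),\qquad D=\min\Big\{H,\frac1{\min_i\sigma_i}\Big\},\tag{1}$$
calls to a generative model.

### 1.1 Open questions of robust MARL

**Coupled uncertainty.** The bound (1) assumes $(s,a_i)$-rectangularity, so nature may spend a full budget on every action at once. A standard alternative gives nature one budget per state (Wiesemann et al., 2013). Model errors may also be linked across states and steps.

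**The statistical cost of coupling.** With a shared budget, an agent gains by randomizing, and its payoff is nonlinear in its own mixed action. Nature's attack on one action depends on the unknown transitions of the others. Computing that attack accurately takes about $\varepsilon^{-2}$ samples in each of about $\varepsilon^{-2}$ learning rounds. This leads to the question:

> *Can the curse of multiagency be broken at the optimal rate when the uncertainty set does not split over state-action pairs?*

### 1.2 Contributions

Write $A=\max_iA_i$.

- For TV budgets shared within arbitrary groups of actions, we give an efficient algorithm that uses $\widetilde O(SH^3DA/\varepsilon^2)$ samples for every $\varepsilon\le H$ (Theorem 1). In the special case of Shi et al. (2024b), this improves (1) by a factor $H^3\sum_iA_i/(A\varepsilon^2)$. The same algorithm handles all transport costs.
- For arbitrary Lipschitz sets and a given initial state, we obtain a polynomial sample size with rate $\varepsilon^{-2}$ (Theorem 2). This second algorithm is not computationally efficient.
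- We prove matching lower bounds for transport costs and for Lipschitz sets (Theorem 3).

| Work | Uncertainty set | Samples |
|---|---|---|
| Shi et al. (2024a) | TV ball per joint action | $SH^3D\prod_iA_i/\varepsilon^2$ |
| Wang (2026) | TV ball per joint action | $SH^5D^4A/\varepsilon^4$ |
| Jiao and Li (2024) | contamination per joint action | $SH^3D\sum_iA_i/\varepsilon^2$ |
| Shi et al. (2024b) | fictitious, TV ball per action | $SH^6D\sum_iA_i/\varepsilon^4$ |
| **Theorem 1** | fictitious, separate or shared TV budgets | $SH^3DA/\varepsilon^2$ |
| **Theorem 1** | fictitious, any shared transport budgets | $SH^5A/\varepsilon^2$ |
| **Theorem 2** | fictitious, Lipschitz, non-rectangular | $S^3H^6A\sum_iA_i/\varepsilon^2$ |

*Table 1. Generative-model guarantees without logarithmic factors. The last row concerns the ex-ante gap of Section 2.2.*

**Notation.** We write $Pf=\sum_yP(y)f(y)$, and $\Delta(\mathcal X)$ for the simplex over $\mathcal X$. For two kernels or two policies, $\operatorname{dist}$ is the largest TV distance between corresponding rows. The letters $C,c$ denote absolute constants, and $\widetilde O$ hides logarithms.

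### 1.3 Related works

**Robust Markov games.** Table 1 lists the closest results. Gai and Shi (2026) extend rectangular fictitious sets to linear features, again at rate $\varepsilon^{-4}$. The $\varepsilon^{-2}$ rate of Jiao and Li (2024) uses a backup that is affine in the kernel. Our backward induction with optimistic values follows Li et al. (2022) and Shi et al. (2024b). One sample serves all agents at once, as in Jin et al. (2021) and Wang (2026).

**Coupled sets with one agent.** Ho et al. (2018) exploit the piecewise linear structure of $s$-rectangular backups for computation. Yang et al. (2022) and Clavier et al. (2024) study their sample complexity.

**Tools.** Randomized multilevel estimation of nonlinear functionals comes from Blanchet and Glynn (2015), and Liu et al. (2022a) used it in robust Q-learning. Our online learner combines the hybrid regularizer of Bubeck et al. (2018) with a bias in the style of Lee et al. (2020) and Zimmert and Lattimore (2022). Deliberately underestimating losses follows Neu (2015). The total variance argument goes back to Azar et al. (2013), and the span bound appears in Shi et al. (2024a). Exponential weights over policies were used for Markov games by Liu et al. (2022b).

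## 2 Preliminaries

### 2.1 Standard Markov games

The game has states $\mathcal S$, action sets $\mathcal A_i$, rewards $r_{i,h}(s,\mathbf a)\in[0,1]$ and nominal transitions $P^0_h(\cdot\mid s,\mathbf a)$. Fix an agent $i$, a pair $(h,s)$ and a profile $\mathbf x=(x_1,\dots,x_n)$ of mixed actions. For $a\in\mathcal A_i$, set
$$\bar r_a=\mathbb E_{\mathbf a_{-i}\sim \mathbf x_{-i}}\,r_{i,h}(s,a,\mathbf a_{-i}),\qquad \bar P_a=\mathbb E_{\mathbf a_{-i}\sim \mathbf x_{-i}}\,P^0_h(\cdot\mid s,a,\mathbf a_{-i}).$$
A product Markov policy $\pi$ thus induces a single-agent model $(\bar r,\bar P)$ for agent $i$.

### 2.2 Distributionally robust Markov games

A fictitious uncertainty set $\mathcal U_i(\pi,\bar P)$ is a nonempty set of kernels $[H]\times\mathcal S\times\mathcal A_i\to\Delta(\mathcal S)$. The map $\mathcal U_i$ is known. We use two measures of equilibrium error.

**The stagewise gap.** Suppose the set is a product of sets $\mathcal U_{i,h,s}$ over $(h,s)$. Define the backup
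$$\mathsf T_{i,h,s}(\mathbf x;V)=\min_{(P_a)\in\mathcal U_{i,h,s}}\sum_ax_i(a)(\bar r_a+P_aV).$$
Let $\xi_h(s)$ be a distribution over profiles. Starting from zero at step $H+1$, put
$$V^\xi_{i,h}(s)=\mathbb E_{\mathbf x\sim\xi_h(s)}\mathsf T_{i,h,s}(\mathbf x;V^\xi_{i,h+1}),\qquad V^\star_{i,h}(s)=\max_{x'\in\Delta(\mathcal A_i)}\mathbb E_{\mathbf x\sim\xi_h(s)}\mathsf T_{i,h,s}\big((x',\mathbf x_{-i});V^\star_{i,h+1}\big).\tag{2}$$
Then $\mathsf{gap}(\xi)=\max_{i,s}\{V^\star_{i,1}(s)-V^\xi_{i,1}(s)\}$.

Shi et al. (2024b) write their gap using expectations over $\pi\sim\xi$. Their proof, in their Appendix C.1, fixes the deviation before $\pi$ is drawn and evaluates these expectations by the recursion (2). We therefore compare with (1) on the stagewise gap.

**The ex-ante gap.** A minimum does not commute with an expectation, so (2) need not equal the expected robust value of a sampled policy. That expectation is defined for every uncertainty set. Let $U_i(\pi)$ be the infimum, over $\mathcal U_i(\pi,\bar P)$, of the return of $\pi_i$ from a given state $s_1$. For a distribution $\xi$ over product Markov policies, set
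$$\mathsf{gap}^{\rm ex}(\xi)=\max_i\sup_{\pi_i'}\ \mathbb E_{\pi\sim\xi}\big[U_i(\pi_i',\pi_{-i})-U_i(\pi)\big],$$
where $\pi_i'$ ranges over randomized Markov policies. This is the criterion stated by Gai and Shi (2026), taken at one initial state and with $\xi$ allowed to correlate the steps.

## 3 Robust Markov Games with Coupled Fictitious Uncertainty Sets

### 3.1 Two classes of uncertainty sets

**Definition 1 (Shared budgets).** For each $(i,h,s)$, fix a partition of $\mathcal A_i$ into groups $G$, budgets $B_G>0$, and costs $\mathsf{cost}_a(y,z)\in[0,\infty]$ that vanish exactly when $y=z$. Let $\mathsf{OT}_a$ be the associated optimal transport cost. Define
$$\mathcal U_{i,h,s}=\Big\{(P_a)_a:\ \sum_{a\in G}\mathsf{OT}_a(\bar P_a,P_a)\le B_G\ \text{ for every }G\Big\}.$$

We distinguish two cases.

- In the *TV case*, $\mathsf{cost}_a(y,z)=\mathbf 1\{y\ne z\}$ and $B_G=\sigma_i|G|$ with $\sigma_i\in(0,1]$. Set $D_i=\min\{H,1/\sigma_i\}$, $D=\max_iD_i$ and $v=D$.
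- In the *general case*, set $\sigma_i=0$, $D_i=D=H$ and $v=H^2$.

Singleton groups in the TV case give the model of Shi et al. (2024b), and a single group gives $s$-rectangular sets. The general case includes Wasserstein budgets of any order, weighted budgets and state-dependent radii.

**Definition 2 (Lipschitz sets).** The map $\mathcal U_i$ is $\kappa$-Lipschitz, with $\kappa\ge1$, if replacing $(\pi_i,\bar P)$ by $(\pi_i',\bar P')$ moves the set by at most $\kappa[\operatorname{dist}(\pi_i,\pi_i')+\operatorname{dist}(\bar P,\bar P')]$ in Hausdorff distance. The dependence on $\pi_{-i}$ need only be measurable.

For example, require the vector of all row-wise TV distances from $\bar P$ to lie in a given downward closed set. This is 1-Lipschitz: when the center moves by $\delta$, move each row of an admissible kernel by at most $\delta$ toward the new center.

### 3.2 Properties of shared budgets

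Fix $(i,h,s)$, a vector $V$, and a profile whose $i$-th component $x$ has full support. Nature's problem is a fractional knapsack.

For a pair $(a,y)$, let $\chi_{a,y}(t)$ be the largest value of $V(y)-\mathbb EV(z)$ over random $z$ with $\mathbb E\,\mathsf{cost}_a(y,z)\le t$. This function is concave and piecewise linear, with at most $S$ strictly increasing pieces. A piece $e$ has a width $c_e$, a rise $d_e$ and a *score* $\theta_e=x_ad_e/c_e$. In the TV case, each pair has at most one piece, and $c_e=1$.

Within a group $G$, list all pieces by decreasing score, breaking ties by a fixed rule. A real *cutoff* $\ell$, between zero and the number of pieces, takes the first $\lfloor\ell\rfloor$ pieces and a fraction $\ell-\lfloor\ell\rfloor$ of the next. Let $c_\ell(a,y)$ and $d_\ell(a,y)$ be the total width and rise taken from $(a,y)$. We call $d_\ell$ the *damage*. Let $\theta(\ell)$ be the score of piece $\lceil\ell\rceil$. None of these objects involves the unknown kernel. Put
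$$M(\ell)=\sum_{a\in G}\bar P_ac_\ell(a,\cdot),\qquad \ell^\star=\max\{\ell:M(\ell)\le B_G\}.$$
Write $d^\star$ for the damage when each group uses its own $\ell^\star$, and abbreviate $\bar P_ad(a,\cdot)$ to $\bar P_ad$.

**Lemma 1.** Let $g_a=\bar r_a+\bar P_aV-\bar P_ad^\star$.

1. We have $\langle x,g\rangle=\mathsf T(\mathbf x;V)$, and $\langle x',g\rangle\ge\mathsf T((x',\mathbf x_{-i});V)$ for every $x'$.
2. For every profile, $\mathsf T(\mathbf x;V)$ lies in $I_i(V):=[\min V,\ 1+(1-\sigma_i)\max V+\sigma_i\min V]$.
3. Suppose $V_{H+1}=0$ and $V_h(s)\in I_i(V_{h+1})$ for all $h,s$. Then $0\le V_h\le H$. Moreover, $I_i(V_{h+1})$ and the entries of $V_{h+1}$ lie in $[\min V_{h+1},\min V_{h+1}+D_i]$.

## 4 Sample-Efficient Learning: Algorithm and Theory

### 4.1 Problem setting and goal

A query $(h,s,\mathbf a)$ to the generative model returns the rewards and an independent next state from $P^0_h(\cdot\mid s,\mathbf a)$. Rewards and transitions are unknown. The goal is to make the gap at most $\varepsilon$ with few queries.

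An *on-policy sample* for $\mathbf x$ draws $\mathbf a$ from the product of the $x_i$ and queries it. Agent $i$ records its own action $a$, its reward $r$ and the next state $y$.

### 4.2 Algorithm design

Set
$$L=C_0\log\frac{2nSAH^2}{\varepsilon\delta},\qquad \lambda=\frac{\varepsilon}{C_1L^4Hv},\qquad K=\Big\lceil\frac{24AL^2}{\lambda^2v}\Big\rceil,\qquad J=\lceil\log_2K\rceil.$$
Here $C_1$ is a large constant, and $C_0$ is then chosen so that $e^L\ge(2nSAHK/\delta)^8$. For a mixed action $x$, define
$$\mu_a=\min\{x_a,1/A\},\qquad \|Z\|_x^2=\sum_ax_a\mu_aZ_a^2.$$

**Conservative cutoffs.** Given $m$ on-policy samples, put
$$\widehat M(\ell)=\frac1m\sum_{u\le m}\mathbf 1\{a_u\in G\}\frac{c_\ell(a_u,y_u)}{x_{a_u}},\qquad \omega(\ell)=2\sqrt{\frac{B_GD_iL}{m\,\theta(\ell)}}.$$
Let $\hat\ell(m)$ be the largest $\ell>0$ with $\widehat M(\ell)+\omega(\ell)\le B_G$, or zero if there is none. The left side is nondecreasing and left-continuous, so the cutoffs passing this test form the interval $(0,\hat\ell(m)]$.

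**Algorithm 1 (Damage estimation).**

1. Draw a level $j\in[J]$ with probability $2^{-j}$. With the remaining probability, return $\Lambda=0$.
2. Draw $2^j$ on-policy samples. In each group, put $\ell_0=0$ and $\ell_k=\max\{\ell_{k-1},\hat\ell(2^k)\}$ for $k\le j$, using the first $2^k$ samples.
3. Draw $2^j$ fresh on-policy samples and return
$$\Lambda_a=\frac1{x_a}\sum_{u\le2^j}\mathbf 1\{a_u=a\}\,(d_{\ell_j}-d_{\ell_{j-1}})(a,y_u)\ \ge0.$$

All agents share the level and the samples.

**The online update.** Let $\psi(x)=A\sum_ax_a\log x_a-\sum_a\log x_a$, with Bregman divergence $\mathsf B_\psi$. Let $\Omega=\{x\in\Delta(\mathcal A_i):\min_ax_a\ge1/(A_iK)\}$. Start with $x^1$ uniform, and set $R_{0,a}=A$ and $R_{t,a}=\max_{k\le t}1/\mu_{k,a}$. Given a payoff estimate $Z_t$, update
$$q_{t,a}=\frac\lambda{8L}\big(Z_{t,a}+\lambda\mu_{t,a}Z_{t,a}^2\big)+\frac{R_{t,a}-R_{t-1,a}}4,\qquad x^{t+1}=\arg\max_{x\in\Omega}\ \langle x,q_t\rangle-\mathsf B_\psi(x,x^t).\tag{3}$$

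**Algorithm 2 (Overall pipeline).** Set $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$ and each $s$, all agents run the following steps together. Agent $i$ uses $V=\widehat V_{i,h+1}$ and the initial baseline $b_1=\min V$.

1. For $t=1,\dots,K$, draw one on-policy sample $(a_t,r_t,y_t)$ for $\mathbf x^t$ and, independently, $\Lambda_t$ from Algorithm 1. Form
$$N_{t,a}=\frac{\mathbf 1\{a_t=a\}}{x^t_a}\big(r_t+V(y_t)-b_t\big),\qquad\bar\Lambda_{t,a}=\min\Big\{\Lambda_{t,a},\frac1{4\lambda\mu_{t,a}}\Big\},\qquad Z_t=N_t-\bar\Lambda_t.$$
Apply (3). With $\gamma_t=\mu_{t,a_t}/x^t_{a_t}\in[1/A,1]$, set $b_{t+1}=(1-\gamma_t)b_t+\gamma_tV(y_t)$.
2. Let $\widehat V_{i,h}(s)$ be the projection onto $I_i(V)$ of
$$\widetilde V=\frac1K\sum_t\big(b_t+\langle x^t,Z_t\rangle+2\lambda\|Z_t\|_{x^t}^2\big)+\lambda v.$$
3. Output $\xi_h(s)$, the uniform distribution on $\mathbf x^1,\dots,\mathbf x^K$.

The computations consist of sorting, planar convex hulls and separable convex programs.

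### 4.3 Theoretical guarantees

**Theorem 1 (Shared budgets).** Consider any RMG as in Definition 1, and any $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 returns $\xi$ with $\mathsf{gap}(\xi)\le\varepsilon$ after at most $CL^{11}SH^3vA/\varepsilon^2$ queries. This number is
$$\widetilde O\Big(\frac{SH^3\max_iA_i}{\varepsilon^2}\min\Big\{H,\frac1{\min_i\sigma_i}\Big\}\Big)\ \text{ in the TV case},\qquad \widetilde O\Big(\frac{SH^5\max_iA_i}{\varepsilon^2}\Big)\ \text{ in general}.$$

**Theorem 2 (No rectangularity).** Suppose every $\mathcal U_i$ is $\kappa$-Lipschitz. For any $s_1$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, there is an algorithm that, with probability at least $1-\delta$, returns $\xi$ with $\mathsf{gap}^{\rm ex}(\xi)\le\varepsilon$ after
$$\widetilde O\Big(\frac{\kappa^2S^3H^6A\sum_iA_i}{\varepsilon^2}\Big)$$
queries. For the TV balls of Shi et al. (2024b), $S^3$ can be replaced by $S^2$.

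**Theorem 3 (Lower bounds).** In each case below, every algorithm limited to $N$ queries has gap larger than $\varepsilon$ with probability at least $1/3$ on some instance.

1. The general case of Definition 1 and the stagewise gap, with $S,A\ge2$, $H\ge4$, $\varepsilon\le H/1024$ and $N\le cSH^5A/\varepsilon^2$.
2. Definition 2 and the ex-ante gap, with $\kappa=H=2$, $S$ even, $S,A\ge C$, $\varepsilon\le c/\log^4(SA)$ and $N\le cS^3A^2/(\varepsilon^2\log^5(SA))$. The instances have two agents with $A$ actions and $O(\log(SA))$ agents with two actions.

**Optimality.** The TV case contains single-agent problems with separate balls. For a radius bounded away from one, $H>16\log2$ and sufficiently small $\varepsilon$, these need $\Omega(SH^3DA/\varepsilon^2)$ samples (Shi et al., 2024a, Theorem 2). Together with Theorem 3(1), this shows that each bound in Theorem 1 is optimal over its class, up to logarithms.

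Theorem 3(2) shows that the general bound of Theorem 2 is optimal in $S$, $A$ and $\varepsilon$. Its uncertainty sets are constructed for that purpose and depend on the policies, so particular non-rectangular models may be easier.

**Technical insights.** Applied directly to nature's empirical best response, multilevel estimation can produce large rare errors of either sign on lightly played actions. Our cutoffs instead approach the best response from below. Every correction is then a loss, and clipping it preserves optimism.

The remaining difficulty is variance. A piece with a high score has a small importance-weighted cost, so the budget it consumes is estimated accurately. A piece with a low score matters little to the agent. Lemma 4 turns this tradeoff into a squared error of order $1/m$ in the norm used by the online learner.

## 5 Conclusion

Sharing TV budgets across actions does not raise the minimax cost of learning a robust CCE, and the number of agents enters only through logarithms. Without any rectangularity, the cost at a given initial state remains polynomial. We have not determined the optimal horizon dependence in Theorem 2, or whether its factor $S^2$ is needed for rectangular TV balls.

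## References

- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Blanchet, Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *WSC*.
- Bubeck, Cohen, Li (2018). Sparsity, variance and curvature in multi-armed bandits. *ALT*.
- Clavier, Shi, Le Pennec, Mazumdar, Wierman, Geist (2024). Near-optimal distributionally robust reinforcement learning with general $L_p$ norms. *NeurIPS*.
- Gai, Shi (2026). Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125.
- Ho, Petrik, Wiesemann (2018). Fast Bellman updates for robust MDPs. *ICML*.
- Jiao, Li (2024). Minimax-optimal multi-agent robust reinforcement learning. arXiv:2412.19873.
- Jin, Liu, Wang, Yu (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
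- Lee, Luo, Wei, Zhang (2020). Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*.
- Li, Chi, Wei, Chen (2022). Minimax-optimal multi-agent RL in Markov games with a generative model. arXiv:2208.10458.
- Liu, Bai, Blanchet, Dong, Xu, Zhou, Zhou (2022a). Distributionally robust Q-learning. *ICML*.
- Liu, Wang, Jin (2022b). Learning Markov games with adversarial opponents: efficient algorithms and fundamental limits. *ICML*.
- Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Shi, Mazumdar, Chi, Wierman (2024a). Sample-efficient robust multi-agent reinforcement learning in the face of environmental uncertainty. arXiv:2404.18909.
- Shi, Gai, Mazumdar, Chi, Wierman (2024b). Breaking the curse of multiagency in robust multi-agent reinforcement learning. arXiv:2409.20067.
- Wang (2026). Breaking the joint action space dependence in distributionally robust multi-agent reinforcement learning. arXiv:2611.32812.
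- Wiesemann, Kuhn, Rustem (2013). Robust Markov decision processes. *Mathematics of Operations Research*.
- Yang, Zhang, Zhang (2022). Toward theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. *Annals of Statistics*.
- Yao (1982). Theory and applications of trapdoor functions. *FOCS*.
- Zimmert, Lattimore (2022). Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*.

## Appendix A. Preliminaries

Throughout, $\mathbb E_t$ is expectation given the history before round $t$.

**Lemma 2.** Let $Y_1,\dots,Y_K$ be adapted, and let $\beta>0$ satisfy $\beta|Y_t|\le1/2$. Fix a sign and $u>0$. Let $Q$ be either $\sum_tY_t^2$ or $\sum_t\mathbb E_tY_t^2$. With probability at least $1-e^{-u}$,
$$\pm\sum_t(Y_t-\mathbb E_tY_t)\le\beta Q+u/\beta.$$

*Proof.* For $|z|\le1/2$, we have $e^{z-z^2}\le1+z$ and $e^z\le1+z+z^2$. Iterating either inequality shows that $\exp(\pm\beta\sum_t(Y_t-\mathbb E_tY_t)-\beta^2Q)$ has mean at most one. Apply Markov's inequality. ∎

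**Lemma 3 (Online learning).** Suppose $\lambda\mu_{t,a}|Z_{t,a}|\le1/2$ always. With probability at least $1-A(J+1)e^{-L}$, the update (3) satisfies, for all $p\in\Omega$,
$$\sum_t\langle p,\mathbb E_tZ_t\rangle\le\sum_t\big(\langle x^t,Z_t\rangle+2\lambda\|Z_t\|_{x^t}^2\big)+\frac{21AL^2}\lambda.$$

*Proof.* Put $\eta=\lambda/(8L)$ and $\zeta_{t,a}=\mu_{t,a}(R_{t,a}-R_{t-1,a})$. If $\zeta_{t,a}\ne0$, then $\mu_{t,a}=x^t_a=1/R_{t,a}$ and $\zeta_{t,a}=1-R_{t-1,a}/R_{t,a}$. Since $A\le R_{t,a}\le AK$, we get $\zeta_{t,a}\le1$ and $\sum_t\zeta_{t,a}\le\log K\le L$. In particular, $\mu_{t,a}q_{t,a}\le1/2$.

The optimality condition for (3) gives
$$\langle p-x^t,q_t\rangle\le\mathsf B_\psi(p,x^t)-\mathsf B_\psi(p,x^{t+1})+\sup_{x>0}\{\langle x-x^t,q_t\rangle-\mathsf B_\psi(x,x^t)\}.$$
The supremum separates over coordinates.

- If $x^t_a\ge1/A$, keep only the entropy part of $\psi$. The contribution is at most $Ax^t_a(e^{q_{t,a}/A}-1-q_{t,a}/A)$.
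- Otherwise keep only the barrier. The contribution is at most $-\log(1-x^t_aq_{t,a})-x^t_aq_{t,a}$.

Each is at most $x^t_a\mu_{t,a}q_{t,a}^2$. Furthermore,
$$\|q_t\|_{x^t}^2\le\tfrac92\eta^2\|Z_t\|_{x^t}^2+\tfrac18\sum_a\zeta_{t,a},\qquad\langle x^t,q_t\rangle=\eta\big(\langle x^t,Z_t\rangle+\lambda\|Z_t\|_{x^t}^2\big)+\tfrac14\sum_a\zeta_{t,a},$$
and $\mathsf B_\psi(p,x^1)\le A\log A+A\log K\le2AL$. Therefore
$$\sum_t\langle p,q_t\rangle\le\eta\sum_t\big(\langle x^t,Z_t\rangle+2\lambda\|Z_t\|_{x^t}^2\big)+\tfrac{19}8AL.$$

For each $a$ and each $R\in\{A,2A,\dots,2^JA\}$, apply Lemma 2 to $Z_{t,a}\mathbf 1\{1/\mu_{t,a}\le R\}$ with $\beta=\lambda/R$. Choosing $R\in[R_{K,a},2R_{K,a}]$ yields
$$\sum_t\mathbb E_tZ_{t,a}\le\sum_t(Z_{t,a}+\lambda\mu_{t,a}Z_{t,a}^2)+2R_{K,a}L/\lambda.$$
Equivalently, $\eta\sum_t\mathbb E_tZ_{t,a}\le\sum_tq_{t,a}+A/4$. Average this under $p$ and combine it with the previous bound. ∎

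## Appendix B. Proof for Section 3

A transport plan chooses a random destination for each $(a,y)$, at some expected cost $t_{a,y}$. In a group $G$, nature therefore maximizes $\sum_{a,y}x_a\bar P_a(y)\chi_{a,y}(t_{a,y})$ subject to $\sum_{a,y}\bar P_a(y)t_{a,y}\le B_G$. Taking pieces by decreasing score solves this fractional knapsack. By concavity, the pieces of each pair are taken in their natural order.

The resulting kernel is admissible and gives action $a$ the payoff $g_a$. Admissibility does not depend on agent $i$'s mixed action, which proves part 1 of Lemma 1.

For part 2, nature may replace a fraction $\sigma_i$ of every row by a point mass at a minimizer of $V$.

For part 3, the length of $I_i(V_{h+1})$ is $1+(1-\sigma_i)(\max V_{h+1}-\min V_{h+1})$. By induction, this is at most $\sum_{k=0}^{H-h}(1-\sigma_i)^k\le D_i$. Also $\max V_h\le1+\max V_{h+1}$. ∎

## Appendix C. Proof of Theorem 1

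### C.1 Proof pipeline

Fix $(i,h,s)$ and condition on $V=\widehat V_{i,h+1}$. The next two lemmas concern one round, conditionally on its past. They are proved in Section C.2.

**Lemma 4 (Cutoffs).** Let $1\le m\le2K$. With probability at least $1-4AS^2e^{-L}$, every group has $\hat\ell(m)\le\ell^\star$, and the residual $\rho_a=\bar P_a(d^\star-d_{\hat\ell(m)})$ satisfies
$$\|\rho\|_x^2\le\frac{64L^3v}m,\qquad\langle x,\rho\rangle^2\le\frac{64AL^3v}m.$$

**Lemma 5 (Damage estimate).** The output of Algorithm 1 satisfies
$$\mathbb E\Lambda_a\le\bar P_ad^\star+\frac1K,\qquad\mathbb E\langle x,\Lambda\rangle\ge\sum_ax_a\bar P_ad^\star-CL\lambda v,\qquad\mathbb E\|\Lambda\|_x^2\le CL^4v.$$

Below, the constants $C$ do not depend on $C_0$ or $C_1$ until Step 4. By the choice of $L$, all concentration events hold together, for all $(i,h,s)$, with probability at least $1-\delta$.

**Step 1: optimism.** Since $\lambda(D+1)\le1/4$, Lemma 3 applies. Let $g_t$ be the vector of Lemma 1 in round $t$. Clipping only decreases $\Lambda_t$, so Lemma 5 gives $\mathbb E_tZ_{t,a}\ge g_{t,a}-b_t-1/K$.

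Given any $x'$, mix it with the uniform distribution at weight $1/K$ to obtain $p\in\Omega$. This changes $\sum_t\langle x',g_t\rangle$ by at most $D+1$. We also have $21AL^2/\lambda+D+2\le K\lambda v$. Lemmas 1 and 3 now give
$$\frac1K\sum_t\mathsf T((x',\mathbf x^t_{-i});V)\le\frac1K\sum_t\langle x',g_t\rangle\le\widetilde V.$$
The left side lies in $I_i(V)$, so it is also at most $\widehat V_{i,h}(s)$. The backup is monotone in $V$. Backward induction therefore yields
$$V^\star_{i,h}\le\widehat V_{i,h}.\tag{4}$$

**Step 2: the error in one step.** Put
$$\bar{\mathsf T}=\frac1K\sum_t\mathsf T(\mathbf x^t;V),\qquad w(\alpha)=v+\frac1K\sum_t\sum_a\mu_{t,a}\bar P^t_a(V-\alpha)^2.$$
We claim that
$$\widehat V_{i,h}(s)-\bar{\mathsf T}\le\bar\lambda\,w\big(\widehat V_{i,h}(s)\big),\qquad\bar\lambda=\frac\varepsilon{16Hv}.\tag{5}$$

Fix $\alpha\in I_i(V)$ and write $F_t=\gamma_t(V(y_t)-\alpha)^2$. Then $\mathbb E_tF_t=\sum_a\mu_{t,a}\bar P_a^t(V-\alpha)^2$. By convexity, $(b_{t+1}-\alpha)^2\le(1-\gamma_t)(b_t-\alpha)^2+F_t$. Summing gives $\sum_t\gamma_t(b_t-\alpha)^2\le D^2+\sum_tF_t$. Hence
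$$\sum_t\|N_t\|_{x^t}^2=\sum_t\gamma_t(r_t+V(y_t)-b_t)^2\le3K+3D^2+6\sum_tF_t.$$
Since $D^2\le Kv$, it follows that $\widetilde V\le\alpha+\frac1K\sum_tY_t+C\lambda v$, where
$$Y_t=r_t+V(y_t)-\alpha-\langle x^t,\bar\Lambda_t\rangle+24\lambda F_t+4\lambda\|\bar\Lambda_t\|_{x^t}^2.$$

We have $\sum_ax_a/\mu_a\le2A$. This gives $\langle x,\bar\Lambda\rangle^2\le2A\|\bar\Lambda\|_x^2$ and $\|\bar\Lambda\|_x^2\le A/(8\lambda^2)$. Using also $\gamma_t\ge1/A$, we obtain
$$|Y_t|\le CA/\lambda,\qquad Y_t^2\le CA\big(1+F_t+\|\Lambda_t\|_{x^t}^2\big).$$
The clipping error obeys $\langle x,\Lambda-\bar\Lambda\rangle\le4\lambda\|\Lambda\|_x^2$. Lemmas 1 and 5 thus give
$$\mathbb E_tY_t\le\mathsf T(\mathbf x^t;V)-\alpha+C\lambda(\mathbb E_tF_t+L^4v).$$
Lemma 2 with $\beta=c\lambda/A$ now shows that $\widetilde V-\bar{\mathsf T}\le C\lambda L^4w(\alpha)$.

Take a union bound over a unit grid of $I_i(V)$. If $|\alpha-\alpha'|\le1$, then $w(\alpha)\le4w(\alpha')$. Also, $\bar{\mathsf T}\in I_i(V)$ implies $\widehat V_{i,h}(s)-\bar{\mathsf T}\le\max\{0,\widetilde V-\bar{\mathsf T}\}$. This proves (5) once $C_1$ is large enough.

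**Step 3: summing over the horizon.** Fix $i$ and an initial state. For each $(h,s,t)$, choose an admissible kernel that attains $\mathsf T(\mathbf x^t;V^\xi_{i,h+1})$. Average its rows over $a\sim x^t$ and over $t$ to obtain a row $P'_{h,s}$. Average the rewards in the same way to obtain $r'_h(s)$. The Markov chain $(s_h)$ with these rows and rewards has value $V^\xi_i$.

Write $w_h(s)$ for the value of $w$ in (5). Since the chosen kernels are admissible,
$$\widehat V_{i,h}(s)-r'_h(s)-P'_{h,s}\widehat V_{i,h+1}\le\bar\lambda w_h(s).\tag{6}$$
Telescoping gives $\widehat V_{i,1}(s_1)-V^\xi_{i,1}(s_1)\le\bar\lambda\Sigma$, where $\Sigma=\sum_h\mathbb Ew_h(s_h)$.

Next,
$$w_h(s)\le2v+P'_{h,s}\big(\widehat V_{i,h+1}-\widehat V_{i,h}(s)\big)^2.\tag{7}$$
In the general case this holds because $w_h\le2H^2$. In the TV case, replacing the nominal rows in $w$ by admissible ones changes it by at most $D_i^2\sum_GB_G/A\le\sigma_iD_i^2\le v$. Then use $\mu_a\le x_a$.

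Let $m_h=\min\widehat V_{i,h}$, $\delta_h=m_h-m_{h+1}$ and $X_h=\widehat V_{i,h}(s_h)-m_h$. By Lemma 1, $\delta_h,X_h\in[0,D]$, $\sum_h\delta_h\le H$ and $X_{H+1}=0$. By (6), $\mathbb E[X_h-X_{h+1}\mid s_h]\le1+\bar\lambda w_h(s_h)$. Summing the identity
$$(X_{h+1}-X_h)^2=X_{h+1}^2-X_h^2+2X_h(X_h-X_{h+1})$$
gives $\sum_h\mathbb E(X_{h+1}-X_h)^2\le2D(H+\bar\lambda\Sigma)$. Substituting in (7),
$$\Sigma\le2Hv+4D(H+\bar\lambda\Sigma)+2\sum_h\delta_h^2\le8Hv+\Sigma/4.$$
Thus $\Sigma\le11Hv$. Together with (4), this gives $\mathsf{gap}(\xi)\le\varepsilon$.

**Step 4: counting the samples.** The $SHK$ rounds have independent costs, each with mean at most $2J+1$ and maximum at most $4K+1$. By Bernstein's inequality, the total is at most $CSHKL$ with probability at least $1-e^{-L}$. Finally, $K\le CL^{10}AH^2v/\varepsilon^2$. ∎

### C.2 Proof of auxiliary lemmas

**Proof of Lemma 4.** Fix a group and write $B=B_G$. Every piece taken by $\ell$ has score at least $\theta(\ell)$, so
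$$c_\ell(a,y)/x_a\le d_\ell(a,y)/\theta(\ell)\le D_i/\theta(\ell).$$
For $0<\ell\le\ell^\star$, the summands of $\widehat M(\ell)$ have mean $M(\ell)\le B$. Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
$$|\widehat M(\ell)-M(\ell)|\le\sqrt{2B\tau_\ell}+\tau_\ell,\qquad\tau_\ell=\frac{D_iL}{m\theta(\ell)}.$$
Impose this at $\ell^\star$ and at the positive integers below it, in all groups. There are at most $2AS^2$ such points. Linear interpolation extends the bound to every $\ell\le\ell^\star$, because $\tau_\ell$ is nondecreasing and constant on each piece. Whenever $\omega(\ell)=2\sqrt{B\tau_\ell}\le B$, the deviation is then strictly smaller than $\omega(\ell)$.

If $\hat\ell>\ell^\star$, then $M(\ell^\star)=B$ and $\ell^\star$ passes the test. This contradicts the deviation bound. Hence $\hat\ell\le\ell^\star$.

Every $\ell\in(\hat\ell,\ell^\star]$ fails the test. Whether or not $\omega(\ell)\le B$, this implies $B-M(\ell)\le2\omega(\ell)$.

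Now parametrize the pieces up to $\ell^\star$ by the unspent budget $z=B-M(\ell)$. Let $\vartheta(z)$ be the score of the piece being taken at $z$, with $\vartheta=0$ on any budget that is never spent. Then $\vartheta$ is nondecreasing on $[0,B]$, and
$$\int_0^B\vartheta(z)\,dz=\sum_{a\in G}x_a\bar P_ad^\star\le x(G)D_i,\qquad x(G):=\sum_{a\in G}x_a.$$
Let $E_a$ be the set of $z$ at which a piece of action $a$ lying beyond $\hat\ell$ is taken. These sets are disjoint up to endpoints, and
$$x_a\rho_a=\int_{E_a}\vartheta(z)\,dz,\qquad\vartheta(z)\le\frac\phi{z^2}\ \text{ on }\bigcup_aE_a,\qquad\phi=\frac{16BD_iL}m.$$

*The general case.* Split the integral at any $z_0>0$. Since $\vartheta$ is nondecreasing,
$$\sum_{a\in G}x_a\rho_a\le x(G)D_iz_0/B+\phi/z_0.$$
The best $z_0$ gives $8D_i\sqrt{x(G)L/m}$. Hence $\sum_G(\sum_{a\in G}x_a\rho_a)^2\le64vL/m$. The first claim follows from $\mu_a\le x_a$. The second follows by Cauchy–Schwarz over the at most $A$ groups.

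*The TV case.* On $E_a$ we have $\vartheta\le x_aD_i$. Therefore $\vartheta/\sqrt{x_a}\le\sqrt{D_i\vartheta}\le\min\{D_i,\sqrt{D_i\phi}/z\}$, and
$$\sum_{a\in G}\sqrt{x_a}\,\rho_a\le\sqrt{D_i\phi}\,\Big(1+\log_+\frac{BD_i}{\sqrt{D_i\phi}}\Big)\le2L\sqrt{D_i\phi}.$$
Squaring and summing over groups gives $\sum_ax_a\rho_a^2\le64L^3\sigma_iAD_i^2/m\le64AL^3v/m$. The two claims follow from $\mu_a\le1/A$ and from Jensen's inequality. ∎

**Proof of Lemma 5.** For the analysis, draw a first batch of full length $2^J$ before choosing $j$, and condition on it. Put $f_j=d_{\ell_j}-d_{\ell_{j-1}}\ge0$. The conditional mean is
$$\mathbb E\Lambda_a=\sum_j\bar P_af_j=\bar P_ad_{\ell_J}.$$
Expanding the second moment of a sum of independent terms gives
$$\mathbb E\|\Lambda\|_x^2\le\sum_{j=1}^J\Big[\sum_a\mu_a\bar P_af_j^2+2^j\sum_ax_a\mu_a(\bar P_af_j)^2\Big].\tag{8}$$

Suppose the event of Lemma 4 holds for $m=2,4,\dots,2^J$. Then $d_{\ell_J}\le d^\star$, and
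$$\sum_ax_a\bar P_a(d^\star-d_{\ell_J})\le8\sqrt{AL^3v/K}\le2L\lambda v.$$

The first terms in (8) sum to at most $\sum_a\mu_a\bar P_a(d^\star)^2\le v$. In the general case, this uses $d^\star\le H$. In the TV case, it uses $(d^\star)^2\le D_i^2c_{\ell^\star}$, the budget constraints and $\mu_a\le1/A$.

For $j\ge2$, $\bar P_af_j$ is at most the residual for $m=2^{j-1}$. So the second term in (8) is at most $128L^3v$. For $j=1$ it is at most $2v$, by the preceding paragraph.

The complementary event has probability at most $4JAS^2e^{-L}\le1/(KH^2)$. On it, $0\le d_{\ell_J}\le H$ and (8) is at most $CKH^2$. Averaging over the first batch, and using $1/K\le\lambda v$, proves all three bounds. ∎

## Appendix D. Proof of Theorem 2

Here let $L=C_0\log(2\kappa nSAH^2/(\varepsilon\delta))$.

**Step 1: discretization.** Changing every row of a kernel or policy by $\eta$ in TV changes a return by at most $H^2\eta$. Thus $U_i$ is $\kappa H^2$-Lipschitz in $\bar P$, $2\kappa H^2$-Lipschitz in $\pi_i$, and $H$-Lipschitz in $\bar r$ under the supremum norm. Take a net $\Pi_i$ of Markov policies at resolution $\varepsilon/(4\kappa H^2)$, with $\log|\Pi_i|\le SHAL$. It suffices to bound the gains of deviations in $\Pi_i$ by $\varepsilon/2$.

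**Step 2: estimation.** Fix $\pi_{-i}$. Sample each $(h,s,a)$ a total of $2^j$ times, with the other agents following $\pi_{-i}$. Let $Y_j(\pi')$ be the robust value of $\pi'\in\Pi_i$ in the empirical model $(\hat r,\hat P)$. Hoeffding's inequality and a union bound over rows and subsets of $\mathcal S$ give
$$\mathbb E\operatorname{dist}(\hat P,\bar P)^2\le CSL2^{-j},\qquad\mathbb E\|\hat r-\bar r\|_\infty^2\le CL2^{-j}.$$
Hence
$$\mathbb E\big(Y_j(\pi')-U_i(\pi',\pi_{-i})\big)^2\le C\kappa^2H^4SL\,2^{-j}.\tag{9}$$

Set $\nu=C\kappa^2H^4SL^2$, $\lambda=\varepsilon/(C_1\nu)$, $K=\lceil SHAL/(\lambda^2\nu)\rceil$ and $J=\lceil\log_2K\rceil$. Draw $j$ as in Algorithm 1. Using nested samples, form $Y_0+2^j(Y_j-Y_{j-1})$, or just $Y_0$ if no level is drawn. This has mean $\mathbb EY_J$. By (9), its second moment is at most $\nu$ and its bias is at most $\sqrt{\nu/K}\le\lambda\nu$. Clip it to $[-\frac1{2\lambda},\frac1{2\lambda}]$ and call the result $X(\pi')$. Then
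$$|\mathbb EX(\pi')-U_i(\pi',\pi_{-i})|\le3\lambda\nu,\qquad\mathbb EX(\pi')^2\le\nu.$$

**Step 3: learning.** In round $t\le K$, each agent independently draws $\pi^t_i$ from $p_i^t(\pi')\propto\exp(\lambda\sum_{k<t}X_k(\pi'))$. It then forms $X_t$ against $\pi^t_{-i}$. Output the uniform distribution on $\pi^1,\dots,\pi^K$. The usual potential bound for exponential weights gives
$$\sum_tX_t(\pi')\le\sum_t\langle p_i^t,X_t+\lambda X_t^2\rangle+\frac{\log|\Pi_i|}\lambda.$$
Apply Lemma 2 to both sums, conditionally on $\pi^t$, with $\beta=\lambda/2$, $u=2SHAL$ and a union bound over $i$ and $\Pi_i$. Apply it also to $U_i(\pi^t)$ conditionally on $\pi^t_{-i}$; its conditional mean is $\langle p_i^t,U_i(\cdot,\pi^t_{-i})\rangle$. Each application costs $O(K\lambda\nu)$. Thus
$$\frac1K\sum_t\big[U_i(\pi',\pi^t_{-i})-U_i(\pi^t)\big]\le C\lambda\nu\le\varepsilon/2$$
for large $C_1$. As in Step 4 of Appendix C, the number of queries is $O(KLSH\sum_iA_i)$, which is the stated bound.

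**Step 4: rectangular TV balls.** In this case the worst-case value of $V$ around a row $P$ is $\min V+\int_{\min V}^{\max V}(P(V>u)-\sigma_i)_+\,du$. The backup is nonexpansive in $V$. So the error in $Y_j(\pi')$ is at most
$$H\|\hat r-\bar r\|_\infty+H^2\max_{h,s,a}\sup_u|(\hat P_{h,s,a}-\bar P_{h,s,a})(V_{h+1}>u)|,$$
where $V_{h+1}$ is the true robust value of $(\pi',\pi_{-i})$. The Dvoretzky–Kiefer–Wolfowitz inequality now gives (9) without the factor $S$. ∎

## Appendix E. Proof of Theorem 3

### E.1 Transport costs

Use one agent. There is an absorbing state $\top$ with reward one, at which nature has no move of finite cost. All other states have reward zero.

At $s\ne\top$, action $a$ leads to $\top$ with probability $\frac12+\Delta\mathbf 1\{a=a^\star_{h,s}\}$, and otherwise stays at $s$. The $a^\star_{h,s}$ are independent and uniform, and $\Delta=512\varepsilon/H^2\le1/(2H)$. Each action has its own budget $1/2$. Nature's only move of finite cost is from $\top$ to $s$, at cost one. In the worst case, $\top$ is therefore reached with probability $\Delta\mathbf 1\{a=a^\star_{h,s}\}$.

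The chain remains at $s$ throughout with probability at least $1/2$. For $h\le H/2$, the optimal values of $\top$ and $s$ at step $h+1$ differ by at least $H/4$. Let $p_{h,s}$ be the probability that the output plays $a^\star_{h,s}$. The gap from $s$ is at least
$$\frac{\Delta H}8\sum_{h\le H/2}(1-p_{h,s}).$$

Fix $(h,s)$ and stop the algorithm if it exceeds $N_0=A/(800\Delta^2)$ queries there. Compare with the instance that has no special action at $(h,s)$. The KL divergence, averaged over $a^\star_{h,s}$, is at most $4\Delta^2N_0/A$. Pinsker's inequality gives
$$\mathbb E\big[p_{h,s}\mathbf 1\{\text{at most }N_0\text{ queries at }(h,s)\}\big]\le1/A+0.05.$$

For small $c$, at most $5\%$ of the pairs with $h\le H/2$ and $s\ne\top$ receive more than $N_0$ queries. The average of $p_{h,s}$ over these pairs thus has mean at most $0.6$. It is at most $0.9$ with probability at least $1/3$. On that event some state has gap at least $\Delta H^2/320>\varepsilon$. ∎

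### E.2 Lipschitz sets

Let $Y=2^m$ be the largest power of two below $c_0SA/\log(SA)$, for a small constant $c_0$. Put $\gamma=200m^2\varepsilon$ and $\Delta=16\gamma$. There are $m$ *helpers* with binary actions, and a *tester* and a *reporter* with $A$ actions each.

**Step 1: hiding marks in the kernel.** Draw two lists $\mathcal C_0,\mathcal C_1$ of $\lceil e^{S/64}\rceil$ rows each. A row has the form $(1+\Delta\omega)/S$, where $\omega=(\omega',-\omega')$ and $\omega'$ is uniform in $\{\pm1\}^{S/2}$.

By Hoeffding's inequality, two rows are closer than $\Delta/4$ in TV with probability at most $e^{-S/16}$. For $N_1=\lfloor S/(128\Delta^2)\rfloor$ samples from a row, the likelihood ratio against the uniform row has second moment $(1+\Delta^2)^{N_1}\le e^{S/128}$. The laws of $N_1$ samples from a random row of each list therefore have expected TV distance at most $e^{-S/256}$. For large $S$, we can fix lists such that:

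- rows from different lists are at least $\Delta/4$ apart;
- these two laws are within $\tau=10^{-4}$ in TV.

A *cell* is a pair $(s,y)\in\mathcal S\times\{0,1\}^m$. Mark each cell independently with probability $32/S$. At step 2 and state $s$, the nominal row depends only on the helpers' actions $y$ and the reporter's action $a$. Draw these rows independently from $\mathcal C_0$, except that in a marked cell one uniformly chosen $a$ draws from $\mathcal C_1$.

**Step 2: a finite game.** The agents have the following strategies and losses in $[0,1]$.

- Helper $j$ chooses a bit $y_{s,j}$ for each $s$.
- The tester chooses $j$, $s$ and a function predicting $y_{s,j}$ from $y_{s,1},\dots,y_{s,j-1}$. It loses one if the prediction is wrong, and helper $j$ loses one if it is right. The other helpers lose $1/2$.
- The reporter chooses a set $T$ of at most $64Y$ cells. It loses $\max_s|z_s(\bar P)-\mathbf 1\{(s,y_s)\in T\}|$.

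Here $z_s$ is a function of the smallest TV distance between a row of the reporter's $\bar P$ at $(2,s)$ and a row of $\mathcal C_1$. It equals one up to distance $\Delta/16$, zero from $\Delta/8$ on, and is linear in between.

Encode the helpers' strategies as deterministic step-2 policies. By the Gilbert–Varshamov bound, an agent with $A$ actions has $e^{cSA}$ step-2 policies at pairwise distance at least $1/4$. For small $c_0$, this is enough to encode the tester's at most $mS2^Y$ strategies and the reporter's at most $(eS)^{64Y}$ strategies. Let $[\pi_i]$ be the nearest encoded strategy, and $e_i$ its distance from $\pi_i$ at step 2. Define
$$f_i=\min\Big\{\tfrac18,\ \min_{\pi'\text{ encoded}}\big[\operatorname{dist}(\pi_{i,2},\pi')+\gamma\,\mathrm{loss}_i(\pi',[\pi_{-i}],\bar P)\big]\Big\}=\min\big\{\tfrac18,\ e_i+\gamma\,\mathrm{loss}_i([\pi],\bar P)\big\}.$$
The first expression shows that $f_i$ is 1-Lipschitz in $\pi_i$ and in $\bar P$.

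Let all step-1 rows lead to one state that pays every agent one at step 2. All other rewards are zero. Let $\mathcal U_i$ allow the rows at $(1,s_1)$ to move by $f_i$ in TV, and no other change. These sets are 2-Lipschitz, and $U_i=1-f_i$.

**Step 3: what an equilibrium must do.** Suppose $\mathsf{gap}^{\rm ex}(\xi)\le\varepsilon$ and at most $64Y$ cells are marked. Comparing with encoded deviations shows that no fixed strategy reduces an agent's expected loss by more than $\varepsilon/\gamma$. It also shows that $\mathbb E\min\{1/8,e_i\}\le2\gamma$.

A helper secures loss $1/2$ by choosing uniformly among its strategies. Summing over helpers, the tester's expected loss is at least $1/2-m\varepsilon/\gamma$. Hence every predictor errs with probability at least $1/2-(m+1)\varepsilon/\gamma$. Couple the bits one at a time, as in the next-bit test of Yao (1982). This shows that each $y_s$ is within $m(m+1)\varepsilon/\gamma\le0.01$ of uniform in TV.

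Except with probability $32m^2\gamma\le0.002$, every helper has $e_i\le1/(16m)$. In that case the reporter's rows are within $\Delta/16$ of the rows of the cell $(s,y_s)$, so $z_s$ equals the mark of that cell. Reporting the true marks thus has expected loss at most $0.002$. Since $\varepsilon/\gamma\le0.005$, with probability at least $0.99$ over $\pi\sim\xi$ the set $T$ agrees with the marks at all $S$ cells $(s,y_s)$.

**Step 4: few samples reveal few marks.** Let $N_0=\tau AN_1$. Fix all cells but one, and stop the algorithm if it exceeds $N_0$ queries in that cell. At most $\tau A$ actions receive more than $N_1$ samples. Couple the first $N_1$ samples of the special action, and all samples of the other actions. The marked and unmarked transcripts then differ with probability at most $2\tau$. Under either hypothesis, their likelihood ratio leaves $[1/2,2]$ with probability at most $6\tau$.

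Call a cell *exposed* if it receives more than $N_0$ queries or its likelihood ratio is outside $[1/2,2]$. If $N\le0.009\,SYN_0$, the expected fraction of exposed cells is at most $0.01$. This condition on $N$ follows from the one in the theorem.

The likelihood factors over cells, so the marks remain independent given the transcript. An unexposed cell has posterior mark probability in $[8/S,1/2]$. Draw $\pi\sim\xi$. If at least half of the cells $(s,y_s)$ are unexposed, then $T$ agrees with all their marks with conditional probability at most $(1-8/S)^{S/2}<0.02$.

Suppose the algorithm succeeds with probability at least $2/3$. By Chernoff's bound on the number of marks, the hypotheses of Step 3 hold with probability at least $0.65$. Under them each $y_s$ is nearly uniform. By Markov's inequality, they hold while more than half of the cells $(s,y_s)$ are exposed with probability at most $0.04$. Hence $0.65\cdot0.99\le0.04+0.02$, a contradiction. ∎
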